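# A Second-Moment Proof of the Minimax Rates for Learning with Label Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Ma, Shen, Wang and Fan determined the minimax rates of nonparametric learning under label differential privacy (DP). Their fourteen theorems cover multiclass classification and regression with bounded or heavy-tailed labels, in the local and central models. We give a short, self-contained proof of all these rates, with the same dependence on the sample size, the privacy level and the number of classes. Every lower bound comes from one experiment, in which a fair label is occasionally overwritten. Every upper bound comes from the mean and variance of one noisy histogram. Classification is reduced to that calculation by taking medians and comparing the regret with a Pareto variable.

## I. Introduction

Differential privacy [2] protects an entire training sample, whereas label DP [3] protects only its label. Zhao et al. [1] measured what this relaxation gains for Hölder smooth problems. Their main result is the set of rates in Table I. The gain is polynomial in the local model and a constant factor in the central model.

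| Task | Local model, label DP | Central model, label or full DP |
|---|---|---|
| Classification | $[N(\epsilon^2\wedge1)]^{-\frac{\beta(\gamma+1)}{2\beta+d}}$ | $N^{-\frac{\beta(\gamma+1)}{2\beta+d}}+(N\epsilon)^{-\frac{\beta(\gamma+1)}{\beta+d}}$ |
| Regression, bounded | $[N(\epsilon^2\wedge1)]^{-\frac{2\beta}{2\beta+d}}$ | $N^{-\frac{2\beta}{2\beta+d}}+(N\epsilon)^{-\frac{2\beta}{\beta+d}}$ |
| Regression, $p$-th moment | $N^{-\frac{2\beta}{2\beta+d}}+(N\epsilon^2)^{-\frac{2\beta(p-1)}{2p\beta+d(p-1)}}$ | $N^{-\frac{2\beta}{2\beta+d}}+(N\epsilon)^{-\frac{2\beta(p-1)}{p\beta+d(p-1)}}$ |

*Table I. Minimax excess risks, to be capped at 1. As in [1], the upper bounds for $K$ classes have $N/\ln K$ in place of $N$, and the local heavy-tailed lower bound has $e^\epsilon-1$ in place of $\epsilon$.*

The proofs in [1] proceed case by case. The lower bounds use contraction of Kullback–Leibler divergence, group privacy with the Berry–Esseen theorem, and the classical non-private bounds. The upper bounds analyze randomized bit vectors, the exponential mechanism, nearest neighbors and two kinds of cell averages. Existing tools can shorten parts of this work. That route still needs a contraction theorem [9], a private Assouad lemma [11], the non-private bounds, exponential inequalities for the noisy statistics, and a dyadic decomposition of the margin [7].

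The proof below imports none of these results. It has three ingredients.

- **Overwriting labels.** One elementary lemma and one family of distributions give the local, central and non-private terms for all three tasks.
- **A clipped ratio.** A deterministic inequality bounds the error of a histogram by the errors of two sums. Sparse or empty cells need no separate analysis.
- **A Pareto comparison.** Medians turn any pointwise mean squared error $\sigma^2$ into an excess classification risk of order $\sigma^{\gamma+1}$. The only tail bound used is Markov's inequality.

We attain the rates with our own choice of algorithm and do not reanalyze those of [1]. Remarks 1 and 2 explain the conventions and parameter restrictions that [1] leaves implicit.

## II. Related Work

**Label DP.** The rates in Table I are those of [1]. Xu et al. [4] study binary classification under local label DP. Ma, Jia and Yang [5] treat bounded regression with partly public features, which includes local label DP. Their lower bound uses [9], and their upper bound holds with high probability and carries a logarithmic factor.

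**Minimax analysis for public data.** Averaging over independent signs is Assouad's method [6]. The use of few bumps, and of a support with holes, to meet a margin condition is due to Audibert and Tsybakov [7]. Their Lemma 3.1 derives fast rates from exponential tails by a dyadic decomposition, and the Pareto comparison replaces that step. The median trick is classical. Ben-Hamou and Guyader [8] apply it to local averages, and our tail bound for a median is their Lemma 3.

**Minimax analysis for private data.** The central case of our Lemma 1 is an instance of Barber and Duchi's total variation bound [10, Theorem 2], proved by coupling as in [11]. Its local case is an elementary chi-square form of the contraction of Duchi, Jordan and Wainwright [9]. Rare large values and clipping are the standard devices under moment conditions [9], [10]. Ratios of Laplace-noised cell sums appear in Berrett, Györfi and Walk [14]. Auddy, Cai and Chakraborty [12] obtain binary classification rates under distributed privacy, up to logarithms.

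Our contribution is to reduce the whole table to these elementary steps, each of which is proved below.

## III. Preliminaries

### A. Label DP

A learner maps $N$ i.i.d. samples $(X_i,Y_i)$, with $X_i\in\mathbb R^d$, to a random predictor. Fix $\epsilon>0$, and call two laws *$\epsilon$-close* if each is at most $e^\epsilon$ times the other.

**Definition 1 (Central model).** A learner is *$\epsilon$-DP* if its output laws on any two datasets differing in one sample are $\epsilon$-close. It is *$\epsilon$-label CDP* if this holds for datasets differing in one label only.

**Definition 2 (Local model).** A learner is *$\epsilon$-label LDP* if it sees only the pairs $(X_i,M(X_i,Y_i))$. Here the mechanism $M$ is run independently on each sample, and the laws of $M(x,y)$ and $M(x,y')$ are $\epsilon$-close for all $x,y,y'$.

We write $\mathcal A_\epsilon$ for the label private learners of the model under discussion.

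### B. Risk of Classification and Regression

For classification with $K\ge2$ classes, put $\eta_j(x)=\mathrm P(Y=j\mid X=x)$ and $\eta^*=\max_j\eta_j$. The *regret* of a classifier $\hat g$ at $x$ is $\rho(x)=\eta^*(x)-\eta_{\hat g(x)}(x)$. For regression, put $\eta(x)=\mathbb E[Y\mid X=x]$. Conditioning on the test feature shows that the excess risks under the 0–1 and squared losses are
$$
R_{cls}-R^*_{cls}=\mathbb E\rho(X),\qquad R_{reg}-R^*_{reg}=\mathbb E(\hat\eta(X)-\eta(X))^2. \tag{1}
$$

Let $\Delta(x)$ be the smallest positive number among the $\eta^*(x)-\eta_j(x)$, or $\infty$ if there is none. Balls $B(x,r)$ are open, and $|A|$ is the volume of a set $A$.

**Assumption 1.** The feature $X$ has a density $f$ on a set $\mathcal X$. For constants $L,C_T,c,\theta,D>0$, $\beta\in(0,1]$ and $\gamma\ge0$:

(a) $|\eta_j(x)-\eta_j(x')|\le L\|x-x'\|^\beta$ on $\mathcal X$, and likewise for $\eta$;

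(b) in classification, $\mathrm P(\Delta(X)\le t)\le C_Tt^\gamma$ for $0<t<1/2$;

(c) $f\ge c$ on $\mathcal X$;

(d) $|B(x,r)\cap\mathcal X|\ge\theta|B(x,r)|$ for $x\in\mathcal X$ and $r<D$.

For $\beta>1$, condition (a) would force constant functions on a convex support. The upper bounds do not use $\beta\le1$.

**Assumption 2.** In regression, either $\mathbb E[|Y|^p\mid X=x]\le1$ on $\mathcal X$ for a given $p\ge2$, or $|Y|<1$. We call the latter case $p=\infty$.

Other bounds on the labels reduce to these by rescaling. Let $\mathcal F_{cls}$ and $\mathcal F_{reg}$ be the resulting classes of distributions. Call a nonempty set *admissible* if it satisfies (d) and has volume at most $1/c$. Every support occurring in these classes is admissible, and the uniform law on an admissible set satisfies (c). We assume that an admissible set exists.

Implicit constants depend only on $d$, $p$ and the constants of Assumption 1, never on $N$, $\epsilon$ or $K$. By (c) and (d),
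$$
|\mathcal X|\asymp1,\qquad \mathrm P(X\in B(x,r))\gtrsim r^d\quad(x\in\mathcal X,\ r\le1). \tag{2}
$$

**Remark 1.** In [1], the margin is the gap between the two largest class probabilities, with zero gaps excluded. This agrees with $\Delta$ if $K=2$ or if the best class is unique. Otherwise the gap must be taken to the next *distinct* value. Indeed, splitting each class of a binary problem into two equally likely halves makes the top two probabilities tie everywhere, yet only halves the excess risk. Counting ties with multiplicity would therefore make every $\gamma$ available for a problem with no margin. Our lower bounds hold under either reading.

### C. One Formula for All Rates

Set $s=2$ in the local model and $s=1$ in the central model. Set $q=p/(p-1)$, with $q=1$ for classification and for $p=\infty$. For real $N>0$, define
$$
\delta=\delta(N,\epsilon)=1\wedge\Big[N^{-\frac{\beta}{2\beta+d}}\vee(N\epsilon^s)^{-\frac{\beta}{sq\beta+d}}\Big],\qquad h=\delta^{1/\beta}. \tag{3}
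$$
The entries of Table I are of order $\delta^{\gamma+1}$ for classification and $\delta^2$ for regression. The definition gives
$$
Nh^d\min\{\delta^2,(\epsilon\delta^q)^s\}\le1,\quad\text{with equality if }\delta<1. \tag{4}
$$
Changing $N$ or $\epsilon$ by a constant factor changes $\delta$ by at most that factor.

Put $\bar\epsilon=e^\epsilon-1$ in the local model and $\bar\epsilon=\epsilon$ in the central model. Then $\delta(N,\bar\epsilon)\asymp\delta(N,\epsilon)$ for $\epsilon\le1$. When $q=1$ this holds for all $\epsilon$, because the local rate then depends only on $\epsilon\wedge1$.

## IV. Classification

*1) Lower bound.* The first theorem gives the bounds of [1, Theorems 1 and 3].

**Theorem 1.** *Let $\beta\gamma\le d$, with $C_T$ sufficiently large if $\beta\gamma=d$ and $\theta$ sufficiently small if $\beta\gamma>1$. In both models,*
$$
\inf_{\mathcal A_\epsilon}\sup_{\mathcal F_{cls}}(R_{cls}-R^*_{cls})\gtrsim\delta(N,\epsilon)^{\gamma+1}.
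$$
*If $\beta\gamma\le1$, this holds even with $X$ uniform on any prescribed admissible set.*

*Proof (Outline).* On each of many small balls, a hidden sign occasionally overwrites a fair label. The prediction at a point of the ball is a guess of that sign, and every guess fails with probability at least $1/4$. Appendix A gives the full proof. ∎

*2) Upper bound.* We use the following **noisy histogram** for every task. Take $\delta,h$ from (3) and put $T=\delta^{1-q}\ge1$. Each label is encoded as a vector $V$ with $V_0=1$ and $\|V\|_1\le2T$. For classification, $T=1$ and $V_j=\mathbf 1(Y=j)$ for $j=1,\dots,K$.

Tile $\mathbb R^d$ by half-open cubes of side $h$. A *window* is a tile together with its $3^d-1$ neighbors, and $W(x)$ is the window around the tile containing $x$. Every point lies in $3^d$ windows, and
$$
B(x,h)\subset W(x)\subset B(x,2\sqrt d\,h). \tag{5}
$$
Let $V^{(i)}$ encode $Y_i$. For each window $W$, form
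$$
S^W=\sum_{i:X_i\in W}\big(V^{(i)}+\xi^{(i)}\big)\quad\text{(local)},\qquad
S^W=\xi^W+\sum_{i:X_i\in W}V^{(i)}\quad\text{(central)}.
$$
All noise coordinates are independent Laplace variables of scale $b=4\cdot3^dT/\epsilon$. In the local model, sample $i$ releases $V^{(i)}+\xi^{(i)}$ once. With $S=S^{W(x)}$, the estimate is
$$
\hat\eta_j(x)=\operatorname{Clip}(S_j/S_0,1), \tag{6}
$$
where $\operatorname{Clip}(\cdot,t)$ is the projection onto $[-t,t]$. If $S_0=0$, the estimate is $0$.

To classify, put $J=\lceil(\gamma+2)\vee\log_2K\rceil$ and take $J$ disjoint blocks of $\lfloor N/J\rfloor$ samples. Run the histogram on each block, tuned to the block size. Let $\tilde\eta_j(x)$ be a median of the $J$ estimates of $\eta_j(x)$, and predict a class maximizing $\tilde\eta_j(x)$. If $N<J$, predict class 1.

This gives the bounds of [1, Theorems 2, 4 and 13].

**Theorem 2.** *The classifier is $\epsilon$-label LDP in the local model and $\epsilon$-DP in the central model. Uniformly over $\mathcal F_{cls}$,*
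$$
R_{cls}-R^*_{cls}\lesssim\delta(N/\ln K,\epsilon)^{\gamma+1}.
$$

*Proof (Outline).* The regret at every point is stochastically dominated by the same Pareto variable $U$. The margin condition then bounds the excess risk by a multiple of $\mathbb EU^{\gamma+1}$. Appendix B gives the full proof. ∎

**Remark 2.** 1) *The range of $\gamma$.* Let $K=2$. If $\Delta(x)=t$ is small at some $x\in\mathcal X$, then (a) and (2) give $\mathrm P(\Delta(X)\le2t)\gtrsim t^{d/\beta}$. So if $\beta\gamma>d$, or if $\beta\gamma=d$ and $C_T$ is small, $\Delta$ is bounded away from zero throughout the class. Condition (b) then holds with every exponent, and Theorem 2 shows that the lower bound is false.

2) *The support.* A nonzero Hölder bump takes values in $(0,t]$ on a set of volume at least of order $t^{1/\beta}$ as $t\to0$. Bumps lying wholly inside the support, as in [1], therefore require $\beta\gamma\le1$. We reach $1<\beta\gamma\le d$ by using a support with holes. This is the only reason for the condition on $\theta$.

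## V. Regression with Bounded or Heavy-tailed Noise

*1) Lower bound.* The next theorem gives the bounds of [1, Theorems 5, 7, 9 and 11].

**Theorem 3.** *For $2\le p\le\infty$, in both models,*
$$
\inf_{\mathcal A_\epsilon}\sup_{\mathcal F_{reg}}(R_{reg}-R^*_{reg})\gtrsim\delta(N,\bar\epsilon)^2.
$$
*This holds even with $X$ uniform on any prescribed admissible set.*

*Proof (Outline).* Use the experiment of Theorem 1. When $p<\infty$, the same shift of the mean can be produced by larger and rarer overwrites. See Appendix A. ∎

*2) Upper bound.* Run the histogram on all $N$ samples with $V=(1,\operatorname{Clip}(Y,T))$, and output $\hat\eta=\hat\eta_1$. This gives the bounds of [1, Theorems 6, 8, 10, 12 and 14].

**Theorem 4.** *The estimator is $\epsilon$-label LDP in the local model and $\epsilon$-DP in the central model. For $2\le p\le\infty$, uniformly over $\mathcal F_{reg}$,*
$$
R_{reg}-R^*_{reg}\lesssim\delta(N,\epsilon)^2.
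$$

*Proof.* Integrate the bound of Lemma 2 in Appendix B and use (1). ∎

## VI. Comparison with DP on Both Features and Labels

Every $\epsilon$-DP learner is $\epsilon$-label CDP. Our central lower bounds hold for the larger class, and our central algorithms belong to the smaller one. The two minimax risks therefore have the same order, with $K$ fixed in classification.

Under *full LDP*, the learner sees only the outputs $M(X_i,Y_i)$, whose laws must be $\epsilon$-close for any two inputs $(x,y)$ and $(x',y')$. For this model, [1] quotes rates from [13], [14]. Although they are not needed for Theorems 1–4, Appendix C recovers them by the same argument.

**Theorem 5.** *For $\epsilon\le1$, the risk bounds of Theorems 1–4 hold for the minimax risks under full LDP, with $\delta(N,\epsilon)=1\wedge(N\epsilon^2)^{-\beta/(2q\beta+2d)}$.*

## VII. Conclusion

All the rates of [1] express the balance (4). A region of diameter $h$ contains about $Nh^d$ samples. Estimating its mean label to accuracy $\delta=h^\beta$ takes $\delta^{-2}$ samples to overcome sampling error, and $(\epsilon\delta^q)^{-s}$ samples to overcome privacy. The task determines only whether the resulting risk is $\delta^2$ or $\delta^{\gamma+1}$.

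## Appendix A. Proof of Theorems 1 and 3

**Lemma 1.** *Let $P$ be a law of $(X,Y)$, let $y$ be a label, and let $a:\mathbb R^d\to[0,1]$. Obtain $P'$ from $P$ by overwriting $Y$ with $y$ with probability $a(X)$. Let $\tau$ be the total variation distance between a learner's outputs on $N$ samples from $P$ and from $P'$. Then $\tau\le1/4$ in each of the following cases:*

*(i) the learner is in $\mathcal A_\epsilon$ and $N\bar\epsilon^s\,\mathbb E[a(X)^s]\le1/5$;*

*(ii) $P(Y=y\mid X)=1/2$ wherever $a(X)>0$, and $N\,\mathbb E[a(X)^2]\le1/5$.*

*Proof.* In the central model, changing one label changes the probability of any output event by at most $1-e^{-\epsilon}\le\epsilon$. On average $N\mathbb E[a]$ labels are overwritten, so $\tau\le\epsilon N\mathbb E[a]\le1/5$.

In the local model, let $Q$ be the law of the observation $(X,M(X,Y))$ under $P$. The law of $(X,M(X,y))$ is $\epsilon$-close to $Q$, so its density $w$ with respect to $Q$ satisfies $|w-1|\le\omega:=e^\epsilon-1$. Under $P'$, the observation has density $1+a(w-1)$ with respect to $Q$. In case (ii), the same formula holds for the raw observation $(X,Y)$, with $w=2\cdot\mathbf 1(Y=y)$ and $\omega=1$.

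In both cases this density has mean 1 and variance at most $\omega^2\mathbb E[a^2]$. The likelihood ratio $\Lambda$ of $N$ independent observations therefore satisfies
$$
4\tau^2\le(\mathbb E|\Lambda-1|)^2\le\mathbb E\Lambda^2-1\le(1+\omega^2\mathbb E[a^2])^N-1\le e^{1/5}-1<\tfrac14. \qquad\blacksquare
$$

*1) Hypotheses.* Put $\delta=\delta(N,\bar\epsilon)$, $h=\delta^{1/\beta}$ and $r=\kappa h$, for a small constant $\kappa\le1$. Let $X$ be uniform on an admissible set $\mathcal X$. Take a maximal family of disjoint balls $B_k=B(x_k,r)$ centered in $\mathcal X$. Their number $G$ is finite by (2), and $G\gtrsim r^{-d}$ because the doubled balls cover $\mathcal X$. For small $\kappa$ we have $\mathrm P(X\in B_k)\le h^d/5$.

For $m\le G$, to be chosen below, and $\lambda=L\wedge1$, set
$$
u(x)=\lambda\sum_{k=1}^m(r-\|x-x_k\|)_+^\beta\le\delta,\qquad
T=\begin{cases}1&\text{if }Nh^d\delta^2\le1,\\ \delta^{1-q}&\text{otherwise.}\end{cases}
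$$
For $v\in\{-1,0,1\}^m$, define $P_v$ as follows. Draw $Y$ uniformly from $\{\pm1/2\}$. If $X\in B_k$ with $k\le m$ and $v_k\ne0$, overwrite $Y$ with $v_kT/2$ with probability $u(X)/T$.

The regression function $\eta_v$ equals $v_ku/2$ on each of these balls and vanishes elsewhere. Each summand of $u/\lambda$ has Hölder constant 1, and at most two summands contribute to any difference. Hence $\eta_v$ satisfies (a). For $p<\infty$, the identity $(q-1)(p-1)=1$ gives
$$
\mathbb E[|Y|^p\mid X]\le2^{-p}(1+\delta T^{p-1})\le1.
$$
If $q=1$, then $T=1$ and $|Y|=1/2$. For classification, rename $1/2$ and $-1/2$ as classes 1 and 2. Their probabilities are $1/2\pm\eta_v$, and any other classes have probability zero.

*2) Testing error.* Passing from $v_k=0$ to $v_k=\pm1$ is an overwrite with $a=u\mathbf 1_{B_k}/T$. If $Nh^d\delta^2\le1$, Lemma 1(ii) applies. Otherwise $a\le\delta^q\mathbf 1_{B_k}$, and (4) gives $Nh^d(\bar\epsilon\delta^q)^s\le1$, so Lemma 1(i) applies.

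Thus the outputs under $v_k=1$ and $v_k=-1$ are within total variation distance $1/2$, whatever the other coordinates are. For $v$ uniform on $\{\pm1\}^m$, any guess of $v_k$ made from the output is wrong with probability at least $1/4$.

*3) Excess risk.* Fix $x\in B_k$. Guess $v_k=1$ if the learner predicts a positive value at $x$, or class 1 in classification. Guess $-1$ otherwise. A wrong guess entails squared error at least $u(x)^2/4$, or regret at least $u(x)$. Moreover, $u\ge\lambda(r/2)^\beta$ on $B(x_k,r/2)$. Integrating over $x$ and using (2), we get
$$
\mathbb E_v(R_{reg}-R^*_{reg})\ge\tfrac1{16}\mathbb E[u^2]\gtrsim mr^{d+2\beta},\qquad
\mathbb E_v(R_{cls}-R^*_{cls})\ge\tfrac14\mathbb E[u]\gtrsim mr^{d+\beta}. \tag{7}
$$
Taking $m=G$ proves Theorem 3.

*4) Margin condition for $\beta\gamma\le1$.* Write $z=t/(\lambda r^\beta)$. The set $\{0<u\le t\}$ consists of $m$ shells of outer radius $r$ and thickness $r(1\wedge z^{1/\beta})\le rz^\gamma$. Therefore
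$$
\mathrm P(0<u(X)\le t)\le C_1mr^{d-\beta\gamma}t^\gamma\qquad(t>0), \tag{8}
$$
with $C_1$ independent of $\kappa$ and $C_T$. Choose
$$
m=G\wedge\big\lfloor(C_T/C_1)\,r^{\beta\gamma-d}\big\rfloor.
$$
Then (8) gives the margin condition of [1]. It also gives (b), since $\Delta=u$ where $u>0$ and $\Delta\ge1/2$ elsewhere.

The number inside the floor is at least 1 if $\beta\gamma<d$ and $\kappa$ is small, or if $\beta\gamma=d$ and $C_T\ge C_1$. Hence $m\gtrsim r^{\beta\gamma-d}$, and (7) gives a risk of order at least $r^{\beta(\gamma+1)}\asymp\delta(N,\epsilon)^{\gamma+1}$.

*5) Margin condition for $\beta\gamma>1$.* Only the support changes. Let $\ell=c^{-1/d}$ and $\kappa\le\ell/2$. Take the centers $x_k$ to be the points of $2r\mathbb Z^d\cap[0,\ell]^d$, and put $\mathcal X=\bigcup_kB(x_k,r/2)$. Then $G\asymp r^{-d}$ and $1\lesssim|\mathcal X|\le(\ell/2+r)^d\le1/c$.

To check (d), let $x\in B(x_k,r/2)$. For $t\le r$, the set $B(x,t)\cap B(x_k,r/2)$ contains a ball of radius $t/2$. For $r<t\le\ell$, the ball $B(x,t)$ contains every component of $\mathcal X$ whose center is within $t-r$ of $x_k$. The number of these is at least
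$$
\big(1+\lfloor(t-r)/(2r\sqrt d)\rfloor\big)^d\gtrsim(t/r)^d.
$$
Thus $|B(x,t)\cap\mathcal X|$ is at least $(t\wedge\ell)^d$ times a constant depending only on $d$. So $\mathcal X$ is admissible once $\theta$ is small in terms of $d$, $c$ and $D$.

On this support, every positive value of $u$ exceeds $\lambda(r/2)^\beta$. The event in (8) is empty unless $z\ge2^{-\beta}$, and its probability is always $\lesssim mr^d$. Hence (8) holds again, and the same choice of $m$ proves Theorem 1. ∎

## Appendix B. Proof of Theorems 2 and 4

Put $\eta_0\equiv1$, and write $\eta_1=\eta$ in regression.

**Lemma 2.** *The noisy histogram is $\epsilon$-label LDP in the local model and $\epsilon$-DP in the central model. For every $x\in\mathcal X$ and $j\ge1$,*
$$
\mathbb E(\hat\eta_j(x)-\eta_j(x))^2\lesssim\delta(N,\epsilon)^2.
$$

*Proof. 1) Privacy.* Changing a label moves its encoding by at most $4T$ in $\ell_1$ norm. Replacing a whole sample moves finitely many entries of the central table, by at most $4\cdot3^dT=\epsilon b$ in total. A shift of $\ell_1$ norm at most $\epsilon b$ changes a product of Laplace densities of scale $b$ by a factor of at most $e^\epsilon$.

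*2) From the ratio to sums.* The error $\mathcal E=|\hat\eta_j(x)-\eta_j(x)|$ is at most 2, so we may assume $\delta<1$. Put $n=N\,\mathrm P(X\in W(x))$. By (2), (4) and (5),
$$
n\gtrsim Nh^d=\delta^{-2}\vee(\epsilon\delta^q)^{-s}. \tag{9}
$$
Since $|\eta_j(x)|\le1$, the clipping in (6) cannot increase the error. So $|S_0|\mathcal E\le|S_j-\eta_j(x)S_0|$, which also holds when $S_0=0$. Consequently
$$
n\mathcal E\le|S_0|\mathcal E+2|S_0-n|\le|S_j-n\eta_j(x)|+3|S_0-n|. \tag{10}
$$

*3) Bias and variance.* For every $j\ge0$,
$$
\mathbb E[V_j^2\mid X]\le1,\qquad|\mathbb E[V_j\mid X]-\eta_j(X)|\le\delta.
$$
Indeed, the encoding is unbiased unless $p<\infty$, in which case its bias is at most $\mathbb E[|Y|\mathbf 1(|Y|>T)\mid X]\le T^{1-p}=\delta$. By (a), (5) and independence,
$$
|\mathbb ES_j-n\eta_j(x)|\lesssim n\delta,\qquad\operatorname{Var}S_j\le n+2b^2\nu,
$$
where $\nu$ is the expected number of noise terms in $S_j$. Substituting in (10) gives
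$$
\mathbb E\mathcal E^2\lesssim\delta^2+\frac1n+\frac{b^2\nu}{n^2}. \tag{11}
$$
We have $\nu=n$ in the local model and $\nu=1$ in the central model, so $\nu/n^2=n^{-2/s}$ in both. Since $b\asymp\delta/(\epsilon\delta^q)$, every term of (11) is $\lesssim\delta^2$ by (9). ∎

Theorem 4 follows at once.

*Proof of Theorem 2.* Each sample enters at most one block, so privacy follows from Lemma 2. Note that $J\asymp\ln K$. If $N<J$, the claimed bound is of order 1 and there is nothing to prove.

Otherwise, Lemma 2 bounds the mean squared error of each block estimate by $\sigma^2$ at every $x\in\mathcal X$, where $\sigma\asymp\delta(N/\ln K,\epsilon)$. If $\rho(x)>t$, then some $\tilde\eta_j(x)$ errs by more than $t/2$. So do at least half of the $J$ independent estimates of which it is a median. For $t\ge8\sigma$, Markov's inequality and a union bound over classes and sets of blocks give
$$
\mathrm P(\rho(x)>t)\le K\,2^J\Big(\frac{4\sigma^2}{t^2}\Big)^{J/2}\le\Big(\frac{8\sigma}t\Big)^J\le\Big(\frac{8\sigma}t\Big)^{\gamma+2}.
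$$

Thus $\rho(x)$ is stochastically dominated by a Pareto variable $U$, independent of $X$, with $\mathrm P(U>t)=1\wedge(8\sigma/t)^{\gamma+2}$. The regret is either zero or at least $\Delta(x)$, and $t\mapsto t\,\mathbf 1(t\ge\Delta(x))$ is nondecreasing. Hence
$$
\mathbb E\rho(x)=\mathbb E\big[\rho(x)\mathbf 1(\rho(x)\ge\Delta(x))\big]\le\mathbb E\big[U\,\mathbf 1(U\ge\Delta(x))\big].
$$
Condition (b) extends to all $t>0$ with the constant $C=C_T\vee2^\gamma$. Integrating over $x$ and applying it at $t=U$, we obtain
$$
R_{cls}-R^*_{cls}\le C\,\mathbb EU^{\gamma+1}=C(\gamma+2)(8\sigma)^{\gamma+1}. \qquad\blacksquare
$$

## Appendix C. Proof of Theorem 5

Relation (4) becomes $Nh^{2d}(\epsilon\delta^q)^2\le1$, with equality if $\delta<1$.

*1) Lower bound.* In Lemma 1, write $P'-P=\mathbb E[a]\,(P_1-P_2)$, where $P_2$ and $P_1$ are the laws of an overwritten sample before and after the overwrite. The images of $P$, $P_1$ and $P_2$ under $M$ are pairwise $\epsilon$-close. The likelihood ratio of one observation is therefore within $\bar\epsilon\,\mathbb E[a]$ of 1. So Lemma 1(i) holds with $(\mathbb E[a])^2$ in place of $\mathbb E[a^2]$. Appendix A now applies with $T=\delta^{1-q}$, because $\mathbb E[a]\le h^d\delta^q/5$.

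*2) Upper bound.* Each sample releases its whole table $(V^{(i)}\mathbf 1(X_i\in W))_W$, with independent Laplace noise of scale $b$ in every entry. The learner adds these tables. The privacy argument of Lemma 2 gives full LDP, and (11) holds with $\nu=N$. For $\delta<1$ and $\epsilon\le1$, the new relation gives $n\gtrsim Nh^d\ge\delta^{-2}$ and $b^2N/n^2\lesssim\delta^2$. The rest of Appendix B is unchanged. ∎
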